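# How Many Demand Records Does the Component Commonality Problem Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to logarithmic factors, how many samples are needed to minimize a linear function to within a fixed factor $\alpha>1$ over a level set of an unknown log-concave distribution function. With $n$ components and shortage probability $p$ the answer is $(n/p)^{1/\alpha}$, which is sublinear in the dimension, and a polynomial time algorithm attains it. With $m$ products and arbitrarily many components, the number needed is at least $m^{1/(\alpha-1)-o(1)}$ and at most quasi-polynomial in $m$.

## 1 INTRODUCTION.

This paper gives the trade-off between data and cost in the component commonality (CC) problem, as studied by Kannan, Mount and Tayur [11]. With $N$ records of past demand, the best factor by which one can approximate the cheapest reliable stock level turns out to be about $\ln(n/p)/\ln N$, until this reaches 1. For instance, at a fixed service level, $\sqrt n$ records are necessary and sufficient for a factor of two, up to logarithmic factors.

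In the CC problem the demand $d\in\mathbb R^m$ for $m$ products has a log-concave density. The requirements for $n$ components are $Y=Ud$, where $U$ is a known matrix with no zero row. A stock level $x$ has shortage probability $f(x)=P(Y\not\le x)$. Given costs $c>0$ and $0<p\le 1/4$, the problem is

$$\text{Minimize } c\cdot x \text{ over } K=\{x: f(x)\le p\}.$$

The set $K$ is convex [20] and up-monotone. The algorithm of [11] uses a membership oracle for it. Its authors observe that a large enough set of past data can stand in for the oracle, but they give no size. They also show that it is NP-hard to find the cheapest vector dominating a prescribed fraction of a given set of points.

The general sampling bounds obtained since then are at least linear in $n$. The scenario approach [7] ensures feasibility with $O(n/p)$ samples but does not control the cost. Sample average approximation [16] controls both, but requires solving the NP-hard problem, for which bicriteria approximations are known [21]. Calibrating a set of fixed shape [10] gives feasibility with a sample size independent of $n$, but no comparable guarantee on cost.

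Our work is closest to methods that save samples by scaling. Nemirovski and Shapiro [18] use concentration to pass from moderate to very small failure probabilities. Choi, Deo, Lagoa and Subramanyam [8, 9] show that, for a fixed law with exponential-type tails, scaling by $\alpha$ lowers the scenario bound to about $n\,p^{-(1+o(1))/\alpha}$ as $p\to0$. The idea that scaling changes the exponent of $1/p$ is thus not ours. We show that it also changes the exponent of the dimension, even when $p$ is a constant and whatever the dependence among the components. We obtain a cost guarantee in polynomial time, and we prove that no method has a better exponent.

## 2 OUTLINE OF THE METHOD AND SAMPLE BOUNDS.

A *rule* receives $U,c,p$ and $N\ge1$ independent samples of $d$, and returns a vector $x$. It may be randomized. It has *total-cost ratio* $\alpha$ if, for every admissible law, with probability at least $2/3$,

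$$x\in K\quad\text{and}\quad c\cdot x\le\alpha\min_{z\in K}c\cdot z.$$

It has *safety-stock ratio* $\alpha$ if instead, with that probability,

$$x\in K\quad\text{and}\quad c\cdot(x-EY)\le\alpha\min_{z\in K}c\cdot(z-EY).\tag{1}$$

When $Y\ge0$, the second guarantee implies the first. We prove upper bounds for safety stock, with no sign conditions on $U$ or $d$. We prove lower bounds for total cost, with $d\ge0$ and $U$ a 0-1 matrix. For nonnegative data, each theorem therefore holds in both senses. Throughout,

$$\alpha>1,\qquad L=\ln(n/p),\qquad \epsilon=\min\{1,\ln\alpha\}.$$

**Theorem 1** *There is an algorithm that achieves (1) with probability at least $1-\kappa$ from*

$$N=(n/p)^{1/\alpha}\,(2L/\epsilon)^{O(1)}\ln(2/\kappa)$$

*samples of $Y$. It uses a number of arithmetic operations polynomial in $n$ and $N$.*

**Theorem 2** *A rule with total-cost ratio $\alpha$ on all instances with at most $n$ components needs*

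$$N\ge e^{-25}\left(\frac{n}{pL^2}\right)^{1/\alpha}.$$

*This holds even if $U$ is the identity and the demands are independent.*

Consequently, as $\ln N/\ln(2L)\to\infty$, the best ratio attainable from $N$ samples is

$$(1+o(1))\max\left\{1,\ \frac{\ln(n/p)}{\ln N}\right\}.$$

If many components serve few products, the randomness has dimension only $m$. One might then expect a fixed power of $m$ to suffice for every $\alpha$. This is false, although exponentially many samples are not needed either.

**Theorem 3** *Fix $\alpha$, $p$ and $\xi>0$. For all large $N$ there is a 0-1 matrix $U$, with at most $N^{\alpha+\xi}$ components and $N^{\alpha-1+\xi}$ products, for which no rule with $N$ samples has total-cost ratio $\alpha$.*

**Theorem 4** *For every $n$, there is a rule with safety-stock ratio $\alpha$ that uses $\exp\big(O(\epsilon^{-2}\ln^9(m/(p\epsilon)))\big)$ samples.*

Thus the exponent $1/\alpha$ is already optimal when $m=n^{1-1/\alpha}$. We claim no time bound in Theorem 4, and we do not close the gap between Theorems 3 and 4. We have not tried to optimize powers of logarithms.

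The idea behind Theorem 1 is as follows. With $N\ll n$ we cannot estimate $f$ uniformly, but we can estimate all events that involve somewhat fewer than $pN$ components. Given a stock level, we greedily collect the components responsible for the most shortages in the sample. There are two outcomes.

(i) These components already run short too often. Then they supply a hyperplane separating the stock level from $K$.

(ii) Otherwise, after conditioning on a small set of components being sufficient, each component runs short with probability roughly $1/N$ or less. Conditioning preserves log-concavity, so scaling by $\alpha$ reduces this to about $N^{-\alpha}$. A union bound then works when $nN^{-\alpha}\ll p$.

The NP-hard sample problem is never solved.

Section 3 collects the probabilistic estimates. Section 4 analyzes the test just described, and section 5 proves Theorem 1. Section 6 proves the two lower bounds. Section 7 proves Theorem 4, using a lemma proved in the appendix. Auxiliary symbols are introduced afresh in sections 6 and 7. We write $C$ for absolute constants and $|\cdot|$ for Euclidean length.

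## 3 TAILS AND FREQUENCIES.

The law $P$ of $Y$ is log-concave [5, 20], meaning that

$$P((1-\lambda)A+\lambda B)\ge P(A)^{1-\lambda}P(B)^\lambda\qquad(0<\lambda<1).\tag{2}$$

Each $Y_i$ has a log-concave density. That density is at most $1/\mathrm{sd}(Y_i)$, and $P(Y_i>EY_i)\ge1/e$ [15, section 5].

### 3.1 Parameters and units.

Put

$$\eta=a_0(\epsilon/L)^2,\qquad R=25\ln\frac{n}{\eta p},$$

where the absolute constant $a_0\le10^{-3}$ is small enough that $14R\eta\le\epsilon/L$. Also put

$$\beta=\alpha e^{-\epsilon/L},\qquad \tau=\frac1{50}\Big(\frac{\eta p}{n}\Big)^{1/\beta},\qquad k=\Big\lceil\frac{2p}{\tau}\Big\rceil,\qquad \delta=\frac{\eta^2}{2R}.$$

Since $L>1$, we have $\beta\ge1$ and $1/\beta\le1/\alpha+2/L$. Hence

$$1/\tau\le 50e^2\,\eta^{-1}(n/p)^{1/\alpha}.\tag{3}$$

By the Dvoretzky–Kiefer–Wolfowitz inequality, a first batch of $O(\ln(2n/\kappa))$ samples estimates all $n$ marginal distribution functions to within $0.01$, with probability at least $1-\kappa/2$. Assume that it does. Change the origin and unit of each coordinate so that its empirical $0.65$ and $0.70$ quantiles become 0 and 1, and rescale $c$ to match. This does not affect (1), and now

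$$P(Y_i>0)\in[0.34,0.36],\qquad P(Y_i>1)\in[0.29,0.31].\tag{4}$$

It follows that $EY\le0$ and that every $z\in K$ satisfies $z\ge\vec1$. Let $z^*$ be an optimal point. Because $EY\le0$, (1) will follow if, in these coordinates, we find

$$x\in K\quad\text{with}\quad c\cdot x\le\alpha\,c\cdot z^*.\tag{5}$$

### 3.2 What log-concavity gives.

**Lemma 1** *Let $J=[-R,R]^n$.*

*(a) $P(Y\notin J)\le\eta p$.*

*(b) Let $A$ be closed and convex with $P(Y\notin A)\le0.26$, and let $t>0$. If $P(Y\in A,\,Y_i>t)\le4\tau$, then $P(Y\in A,\,Y_i>\beta t)\le\eta p/n$.*

*(c) If $f(y)\le(1+6\eta)p$, then $y+12R\eta\vec1\in K$.*

**Proof** (a) Both tails of $Y_i$ are log-concave functions of the threshold. By (4),

$$P(|Y_i|>R)\le P(Y_i>0)(31/34)^R+P(Y_i\le0)(66/69)^R\le e^{-R/25}=\eta p/n.$$

(b) By (2), $h(s)=P(Y\in A,\,Y_i>s)$ is log-concave, and $h(0)\ge0.08$ by (4). So

$$h(\beta t)\le h(0)\big(h(t)/h(0)\big)^\beta\le(50\tau)^\beta=\eta p/n.$$

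(c) We use Borell's argument [5]. Let $\lambda=6\eta$ and $D=\{v\in J:v\not\le y+2R\lambda\vec1\}$. If the conclusion fails, then $P(D)\ge(1-\eta)p$ by (a). Every point of $(1-\lambda)D+\lambda J$ is within $2R\lambda$ of a point of $D$ in each coordinate, so it is not dominated by $y$. Then (2) gives

$$f(y)\ge((1-\eta)p)^{1-\lambda}(1-\eta)^\lambda\ge(1-\eta)4^{6\eta}p>(1+6\eta)p,$$

a contradiction. $\square$

### 3.3 What the sample gives.

For $y\in\mathbb R^n$ and a set $S$ of components, define

$$A_S=\{Y_i\le y_i\text{ for all }i\in S\},\qquad M_S=\max_{i\in S}(Y_i-y_i),$$

and let $I_S$ be the least index attaining the maximum. Let $\mathcal B$ consist of the events

$$A_T\setminus A_S\qquad\text{and}\qquad\{0<M_S\le b,\ I_S\in T\},$$

for all $y$, all $b>0$ and all $T\subseteq S$ with $|S|\le2k$. Taking $T=\emptyset$ shows that $\mathcal B$ includes the complements $A_S^c$. Let $\hat P$ be the empirical measure of $N$ fresh samples.

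**Lemma 2** *For $N$ as in Theorem 1, with probability at least $1-\kappa/2$,*

$$|P(B)-\hat P(B)|\le\delta\max\{\hat P(B),p,\tau\}\qquad\text{for all }B\in\mathcal B.\tag{6}$$

**Proof** Let $\Pi$ be the largest number of subsets that $\mathcal B$ cuts from $2N$ points. The Vapnik–Chervonenkis relative deviation inequalities [6, Theorem 5.1] say that, with probability at least $1-\kappa/2$, every $B\in\mathcal B$ satisfies

$$|P(B)-\hat P(B)|\le\sqrt{\Delta\max\{P(B),\hat P(B)\}},\qquad \Delta=\frac4N\ln\frac{16\Pi}{\kappa}.$$

There are at most $(2n+1)^{2k}$ pairs $(S,T)$. For each pair, the membership of the $2N$ points is decided by the signs of $O(Nn^2)$ affine functions of the at most $2k+1$ variables $(y_i)_{i\in S}$ and $b$. Now $H$ affine functions of $j$ variables have at most $(2H+1)^j$ sign patterns. So $\ln\Pi=O(k\ln(2nN))$.

Let $\sigma=\max\{p,\tau\}$, so that $k\le3\sigma/\tau$. Then $\Delta\le\delta^2\sigma/4$ once $N\ge C\ln(2nN/\kappa)/(\delta^2\tau)$. By (3), this holds for an $N$ of the stated size.

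Finally, write $u=|P(B)-\hat P(B)|$ and $a=\max\{\hat P(B),\sigma\}$. We get $u\le\frac\delta2\sqrt{a(a+u)}\le\frac\delta2(a+u)$, and so $u\le\delta a$. $\square$

Sections 4 and 5 assume (4) and (6). Since (6) is uniform in $y$, it also applies to points computed from the sample.

## 4 TESTING A STOCK LEVEL.

In this section we assume $\tau\le p$. The test in Figure 1 either accepts a point or returns a probability vector.

> **Input:** $x\in[1,R]^n$.
>
> 1. Set $y\leftarrow x+2\eta\vec1$ and $S\leftarrow\emptyset$.
> 2. While $\hat P(A_S^c)<(1+4\eta)p$: if some $i$ has $\hat P(A_S\cap\{Y_i>y_i\})\ge\tau$, add it to $S$; otherwise **accept** and stop.
> 3. Let $b$ be the least number with $\hat P(M_S>b)\le(1+3\eta)p$.
> 4. **Return** $w$, where $w_i=\hat P(I_S=i\mid 0<M_S\le b)$.

Figure 1: **Test**$(x)$.

Each addition raises $\hat P(A_S^c)$ by at least $\tau$, so $|S|\le k$ throughout. If step 3 is reached, then $b>0$ and

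$$\hat P(0<M_S\le b)\ge\eta p.\tag{7}$$

### 4.1 When the test accepts.

The sample is too small to show that every $P(A_S\cap\{Y_i>y_i\})$ is $O(\tau)$, because $S$ was fitted to it. Instead we show that the exceptions can be removed by enlarging $S$ at little cost. The algorithm never needs to find the enlarged set.

**Lemma 3** *If Test$(x)$ accepts, then $\beta(1+13R\eta)x\in K$.*

**Proof** Start with $S'=S$. As long as some $i$ has $P(A_{S'}\cap\{Y_i>y_i\})>4\tau$, add it to $S'$. After $j\le k$ additions, the event $B=A_S\setminus A_{S'}$ belongs to $\mathcal B$ and has $P(B)\ge4j\tau$. Because the test accepted, $\hat P(B)\le j\tau$. By (6),

$$4j\tau\le j\tau+\delta\max\{j\tau,p\}\le2j\tau+\delta p.$$

Thus $j\tau\le\delta p/2$. As $k\tau\ge2p$, the process stops before $k$ additions.

For the final $S'$ we have $\hat P(A_{S'}^c)\le(1+4\eta+\delta/2)p$. So (6) gives $P(A_{S'}^c)\le(1+5\eta)p\le0.26$. Lemma 1(b) now applies to $A_{S'}$ for every $i$, and

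$$f(\beta y)\le P(A_{S'}^c)+\sum_{i=1}^nP(A_{S'}\cap\{Y_i>\beta y_i\})\le(1+6\eta)p.$$

By Lemma 1(c), $\beta y+12R\eta\vec1\in K$. Since $x\ge\vec1$, this point is dominated by $\beta(1+13R\eta)x$. $\square$

### 4.2 When the test rejects.

The vector $w$ estimates the direction of the gradient of a distribution function, averaged along a segment. We argue without gradients, since $Y$ need not have a joint density.

**Lemma 4** *If Test$(x)$ returns $w$, then $w\cdot(z-x)\ge\eta$ for every $z\in[1,R]^n$ with $f(z)\le(1+\eta)p$.*

**Proof** Write $M=M_S$, $I=I_S$ and $V=z_I-y_I$. By (2), the function $g(v)=P(Y_i\le v_i\text{ for all }i\in S)$ is log-concave. For $0<t<b$, the choice of $b$ and (6) give

$$P(M>t)\ge(1-\delta)(1+3\eta)p\ge f(z).$$

So $g(z)\ge g(y+t\vec1)=P(M\le t)$. Hence, for $0<\lambda<1$,

$$g\big((1-\lambda)(y+t\vec1)+\lambda z\big)\ge P(M\le t).$$

On the event measured by the left side, coordinate $I$ gives $M\le(1-\lambda)t+\lambda V$. With $\theta=\lambda/(1-\lambda)$, we conclude that

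$$P(M+\theta(M-V)\le t)\ge P(M\le t)\qquad(0<t<b).$$

Let $\varphi(u)$ be the length of $(0,b)\cap[u,\infty)$. Integration over $t$ gives

$$E\varphi(M+\theta(M-V))\ge E\varphi(M).$$

The function $\varphi$ has slope $-1$ on $(0,b)$ and is constant on either side. The variable $M$ is integrable and has no atoms. Subtracting, dividing by $\theta$ and letting $\theta\to0$, we obtain by dominated convergence

$$E\big[(V-M)\mathbf 1_{\{0<M\le b\}}\big]\ge0.$$

With $B_i=\{0<M\le b,\ I=i\}$, it follows that

$$\sum_{i\in S}P(B_i)(z_i-y_i)\ge0.\tag{8}$$

Let $s=\sum_i\hat P(B_i)$, which is at least $\eta p$ by (7). Apply (6) to the union of those $B_i$ with $P(B_i)>\hat P(B_i)$, and to the union of the others. This gives

$$\sum_i|P(B_i)-\hat P(B_i)|\le2\delta\max\{s,p\}\le2\delta s/\eta=\eta s/R.$$

Since $|z_i-y_i|\le R$ and $w_i=\hat P(B_i)/s$, (8) yields $w\cdot(z-y)\ge-\eta$. Finally, $w\cdot(y-x)=2\eta$. $\square$

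## 5 THE ALGORITHM AND ITS ANALYSIS.

### 5.1 The case $\tau\le p$.

We apply the relaxation method for linear inequalities [1] with an increasing budget.

> For $j=0,1,\dots,\lceil\log_{1+\eta}R\rceil$:
>
> 1. Set $Q_j\leftarrow\{x\in[1,R]^n:c\cdot x\le(1+\eta)^j\,c\cdot\vec1\}$ and $x\leftarrow\vec1$.
> 2. Repeat $\lceil nR^2/\eta^2\rceil$ times: run Test$(x)$. If it accepts, **output** $\beta(1+13R\eta)x$ and stop. If it returns $w$, replace $x$ by the point of $Q_j$ nearest to $x+\eta w$.

Figure 2: **The main loop**.

Let $z_i=\min\{z_i^*,R\}$. Then $z\in[1,R]^n$, and $f(z)\le(1+\eta)p$ by Lemma 1(a). Let $j^*$ be the least $j$ with $z\in Q_j$.

- Suppose stage $j^*$ is reached. Projection onto $Q_{j^*}$ does not increase the distance to $z$, and $|w|\le1$. By Lemma 4, each rejection lowers $|x-z|^2$ by at least $2\eta^2-\eta^2=\eta^2$.
- Initially $|x-z|^2<nR^2$. So some point is accepted in stage $j^*$ or earlier.
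- The output lies in $K$, by Lemma 3.
- Its cost is at most $\beta(1+13R\eta)(1+\eta)\,c\cdot z\le\beta e^{14R\eta}\,c\cdot z^*\le\alpha\,c\cdot z^*$.

This proves (5). The test only requires counting and sorting samples. Projection onto a box cut by one halfspace is done by sorting the $2n$ breakpoints of its Lagrange multiplier. So the number of operations is polynomial.

### 5.2 The case $\tau>p$.

Here marginal quantiles are enough. Let $y_i$ be the least number with $\hat P(Y_i>y_i)\le2\tau$, and output $\beta y$.

By (6), $P(Y_i>y_i)\le4\tau\le0.08$, so $y_i>0$. Lemma 1(b) with $A=\mathbb R^n$ gives $f(\beta y)\le\eta p$. For $t<y_i$, (6) gives $P(Y_i>t)\ge2(1-\delta)\tau>p$. Hence $y\le z^*$, and (5) holds again. This completes the proof of Theorem 1. $\square$

## 6 LOWER BOUNDS.

### 6.1 Hiding long tails.

We cut off the tails of most components near the limit of what $N$ samples can see, and leave a hidden minority uncut. A rule that cannot locate this minority must protect nearly every component.

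Take $b$ identical blocks, each with $r$ products and $M$ components, so that $m=br$ and $n=bM$. Each $Y_i$ is a sum of some demands in its own block, and $c=\vec1$. Let $\nu$ be the law under which all demands are independent standard exponentials. Fix $0<\theta<1$, $0<t_1\le t_2$ and $t_3>0$. For a set $H$ of components, put

$$E_H=\{Y_i\le t_1\text{ for all }i\notin H\},\qquad\mu_H=\nu(\,\cdot\mid E_H).$$

Each $\mu_H$ has a log-concave density, and the blocks are independent under it. Let $B_i$ be the event that $Y_i>t_2$ while $Y_j\le t_1$ for all other components $j$ of the same block.

**Lemma 5** *Suppose that $\theta^2n\ge160$ and that, for all $i$,*

$$\nu(Y_i>t_1)\le\frac1{2\max\{M,N\}},\qquad \nu(B_i)\ge\frac{16p}{\theta^2n},\qquad \nu(Y_i>t_3)\le\frac p{2n}.\tag{9}$$

*If a rule with $N$ samples has total-cost ratio $\alpha$ on all the $\mu_H$, then*

$$\alpha(t_1+10\theta t_3)\ge(1-\theta)t_2.\tag{10}$$

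**Proof** Place each component in $H$ independently with probability $\theta$. The number $Z_H=\nu(E_H)$ is a product of one factor per block, and each factor is at least $1/2$ by (9). Adding one component to $H$ raises one factor by at most $1/(2N)$. It therefore multiplies $Z_H^N$ by at most $(1+1/N)^N\le e$.

Given the samples, the probability of $H$ is proportional to

$$\theta^{|H|}(1-\theta)^{n-|H|}\,Z_H^{-N}\,\mathbf 1\{\text{all samples lie in }E_H\}.$$

The indicator is increasing in $H$. So, given the samples and the status of all other components, $i\in H$ has probability at least $\theta/e>\theta/4$. Given the samples, $H$ therefore stochastically dominates a set that contains each component independently with probability $\theta/4$.

Suppose the rule returns $x$ with $\sum_ix_i<(1-\theta)nt_2$. We may assume $x\ge0$, since otherwise $x$ is infeasible. Then more than $\theta n$ components have $x_i<t_2$. By domination and Chebyshev's inequality, with conditional probability at least $0.9$, at least $\theta^2n/8$ of them lie in $H$.

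For each such $i$, the event $B_i$ forces a shortage. It also implies the constraints of $E_H$ in its block, so $\mu_H(B_i)\ge\nu(B_i)$. These events are disjoint within a block and independent across blocks. Hence

$$f(x)\ge1-\exp\Big(-\frac{\theta^2n}{8}\cdot\frac{16p}{\theta^2n}\Big)=1-e^{-2p}>p.$$

Thus the rule returns a feasible point of cost below $(1-\theta)nt_2$ with probability at most $0.1$.

On the other hand, $\mu_H(Y_i>t_3)\le2\nu(Y_i>t_3)\le p/n$. So stocking $t_3$ on $H$ and $t_1$ elsewhere is feasible. By Markov's inequality, this costs at most $n(t_1+10\theta t_3)$ with probability at least $0.9$. If (10) failed, the rule would succeed with average probability at most $0.2$. $\square$

### 6.2 Independent demands.

**Proof of Theorem 2** First suppose $n\ge160L^2$. Take $M=r=1$ and

$$\theta=\frac1L,\qquad t_1=\ln(2N),\qquad t_2=\ln\frac{n}{16pL^2},\qquad t_3=\ln\frac{2n}p\le2L.$$

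If $t_1>t_2$, the theorem is immediate. Otherwise Lemma 5 applies and gives $\alpha(\ln(2N)+20)\ge t_2-1$. It follows that

$$\ln N\ge\frac1\alpha\ln\frac n{pL^2}-25.$$

If $n<160L^2$, use a single component. Compare a standard exponential with the same variable conditioned to be at most $\ln(10N)$. The laws of $N$ samples are within total variation distance $0.1$. Success requires $x\ge\ln(1/p)$ in the first case and $x\le\alpha\ln(10N)$ in the second. As $2/3+2/3-0.1>1$, these two ranges must meet. So

$$N\ge\frac{p^{-1/\alpha}}{10}\ge\frac1{1600}\Big(\frac n{pL^2}\Big)^{1/\alpha}.\qquad\square$$

### 6.3 Few products.

**Proof of Theorem 3** Choose $\theta>0$ so small that $1+2\theta\le\alpha$ and

$$\alpha\big(1+2\theta+10\theta(\alpha+\xi)\big)<(1-\theta)(\alpha+\xi/3).\tag{11}$$

Fix integers $h>2/\xi$ and $s>h(\alpha+\xi)/\theta$. For large $N$, choose a prime $q\ge s$ between $N^{1/h}$ and $2N^{1/h}$.

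The products of a block are the points of $\{1,\dots,s\}\times\mathbb F_q$. Its components are the polynomials of degree less than $h$ over $\mathbb F_q$. Each component is used once in each of the $s$ products on its graph. Thus $M=q^h\in[N,2^hN]$, and two components share fewer than $h$ products. With $b=\lceil N^{\alpha-1+\xi/2}\rceil$ blocks,

$$n=\Theta(N^{\alpha+\xi/2}),\qquad m=O(N^{\alpha-1+\xi/2+1/h}),$$

which are within the stated limits for large $N$. Put

$$(t_0,t_1,t_2,t_3)=(1+\theta,\ 1+2\theta,\ \alpha+\xi/3,\ \alpha+\xi)\,\ln N.$$

Each $Y_i$ is a sum of a fixed number of exponentials, so $\nu(Y_i>a\ln N)=N^{-a+o(1)}$ for fixed $a>0$. This gives the third inequality of (9). It also gives the first, even with $t_0$ in place of $t_1$.

For the second, all $s$ demands that feed component $i$ lie in $(t_2/s,\ t_2/s+1]$ with probability $(1-1/e)^se^{-t_2}$. Independently, with probability at least $1/2$, the remaining demands contribute at most $t_0$ to each component of the block. When both happen, $Y_i>t_2$, and every other component $j$ of the block has

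$$Y_j\le t_0+h(t_2/s+1)\le t_1$$

for large $N$. So $\nu(B_i)=\Omega(N^{-\alpha-\xi/3})$, which is of larger order than $1/n$. Lemma 5 applies, and (10) would contradict (11). $\square$

## 7 ARBITRARILY MANY COMPONENTS.

For Theorem 4 we list candidate stock levels in advance, with the length of the list independent of $n$. The sample is then used only to choose among them. We may assume $m\ge2$.

A *gauge* $\|\cdot\|$ is a finite, nonnegative, positively homogeneous convex function on $\mathbb R^m$. Let $G$ be a standard Gaussian vector. Let $X$ be log-concave and isotropic, that is, with mean zero and identity covariance. We use two results.

- Klartag's isoperimetric inequality [13] implies the following. If $F$ is 1-Lipschitz and $P(F(X)>a)\le p\le1/2$, then for $t\ge0$,
$$P(F(X)>a+t)\le p\,e^{-t/(C\ln m)}.\tag{12}$$
- By Bizeul and Klartag [3, Theorem 1.5], together with [13], every gauge satisfies
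$$E\|G\|\le C\ln m\cdot E\|X\|.\tag{13}$$

Let $\mathcal L$ be the class of log-concave laws on $\mathbb R^m$ with $|Ed|\le1$ and $\frac12I\preceq\mathrm{Cov}(d)\preceq I$.

**Lemma 6** *Let $0<\zeta,\delta<1/2$ and $\Lambda=\ln(2m/(\zeta\delta))$. The class $\mathcal L$ can be divided into $\exp\exp(O(\Lambda^5/\zeta^2))$ cells so that any two laws in one cell have a coupling $(d,d')$ with*

$$P\big(\|d-d'\|>C\zeta\,E\|G\|\big)\le7\delta\qquad\text{for every gauge.}$$

**Proof of Theorem 4** Estimate the mean and covariance of $d$ from $m^{O(1)}$ samples, and change the coordinates of $d$ affinely. With probability at least $0.9$ the new law lies in $\mathcal L$. (Chebyshev's inequality suffices here, since the coordinates of an isotropic log-concave vector have bounded fourth moments.) This changes $U$ and translates $Y$, which does not affect (1).

Let $u_i$ be the rows of $U$, and let $s=\sum_ic_i|u_i|$. For any law in $\mathcal L$ and any $z$ feasible for it, $P(EY_i<Y_i\le z_i)\ge1/e-1/4$. The density bound in section 3 then gives

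$$z_i-EY_i\ge\mathrm{sd}(Y_i)/10\ge|u_i|/15.\tag{14}$$

Put $\epsilon_1=\epsilon/50$. In each cell, choose a law $d'$ whose optimal point $z'$ has cost $c\cdot z'$ within $\epsilon_1s$ of the infimum over the cell. With $Y'=Ud'$, the candidate of that cell is

$$x'=z'+\epsilon_1(z'-EY').$$

We show that the candidate of the cell containing the true law is cheap, and feasible with room to spare.

*Cost.* Let $W=c\cdot(z^*-EY)$. By (14), $s\le15W$, so $c\cdot(z'-EY)\le(1+15\epsilon_1)W$. Also $c\cdot(EY-EY')\le2s\le30W$. Hence

$$c\cdot(x'-EY)\le(1+15\epsilon_1)W+\epsilon_1(31+15\epsilon_1)W\le(1+\epsilon)W\le\alpha W.$$

*Feasibility.* Consider the gauge

$$\|v\|=\max_i\frac{(u_i\cdot v)_+}{z_i'-EY_i'}.$$

It is 15-Lipschitz by (14), and $P(\|d'-Ed'\|>1)\le p$. By (12), $E\|d'-Ed'\|=O(\ln m)$. By (13) and $\mathrm{Cov}(d')\succeq I/2$, we get $E\|G\|=O(\ln^2m)$.

Take $\zeta=a_1\epsilon/\ln^2m$ and $\delta=a_1p\epsilon/\ln m$, with $a_1$ a small absolute constant. Lemma 6 gives $P(\|d-d'\|>\epsilon_1/2)\le7\delta$. Using (12) again,

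$$f(x')=P(\|d-Ed'\|>1+\epsilon_1)\le p\,e^{-\epsilon_1/(C\ln m)}+7\delta\le p-2\delta.$$

*Selection.* By Hoeffding's inequality, $\delta^{-2}\exp(O(\Lambda^5/\zeta^2))$ fresh samples estimate the shortage probabilities of all candidates to within $\delta$, with probability at least $0.9$. Return the cheapest candidate whose estimate is at most $p-\delta$. It is feasible and costs no more than $x'$. Since $\Lambda=O(\ln(m/(p\epsilon)))$, the sample size is as stated. $\square$

## Appendix

## A Proof of Lemma 6

We represent each law approximately as an image of the Gaussian, and then approximate the map by a polynomial. The map is the heat flow of Kim and Milman [12]. The averaged bound on its derivative follows an idea of Mikulincer and Shenfeld [17]. Polynomial truncation has been used to bound the entropy of Lipschitz functions [4] and to learn distributions in Wasserstein distance [22]. Here the error has to be small in every gauge.

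Write $[Z]_\Lambda=(E|Z|^\Lambda)^{1/\Lambda}$. Fix a law in $\mathcal L$, and write $d=Ed+\Sigma^{1/2}X$ with $X$ isotropic.

**The map.** Let $\Theta_t=tX+\sqrt t\,G$, with $G$ independent of $X$. Let $a_t(\theta)$ and $A_t(\theta)$ be the mean and covariance of $X$ given $\Theta_t=\theta$. They are smooth for $t>0$, with $Da_t=A_t$ and, by the Brascamp–Lieb inequality, $|A_t|_{op}\le1/t$. Klartag and Lehec [14, Theorem 61] prove that, for an absolute constant $C_0\ge1$,

$$P(|A_t(\Theta_t)|_{op}\ge2)\le e^{-1/(C_0t)}\qquad\text{for }t\le1/(C_0\ln^2m).\tag{15}$$

Put $t_1=\delta/m$ and $t_2=m/(\delta\zeta^2)$. Since $\dot\Theta_t=\frac12(X+\Theta_t/t)$, the laws of $\Theta_t$ solve the continuity equation with velocity

$$v_t(\theta)=\tfrac12\big(a_t(\theta)+\theta/t\big).$$

This field is uniformly Lipschitz for $t\in[t_1,t_2]$, so its flow carries the law of $\Theta_{t_1}$ to that of $\Theta_t$ [2, section 8.1]. Let $\theta_t(g)$ be the trajectory with $\theta_{t_1}(g)=\sqrt{t_1}\,g$, and define

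$$\phi(g)=Ed+\Sigma^{1/2}\theta_{t_2}(g)/t_2.$$

With $G_1=G+\sqrt{t_1}X$, the vector $\phi(G_1)$ has the law of $d+\Sigma^{1/2}G/\sqrt{t_2}$. The added noise has length above $\zeta$ with probability at most $\delta$. By Jensen's inequality, the density of $G_1$ relative to the Gaussian is

$$E\exp\big(\sqrt{t_1}\,g\cdot X-t_1|X|^2/2\big)\ge e^{-t_1m/2}\ge1-\delta.\tag{16}$$

Therefore $E|\phi(G)|^2\le2E|\phi(G_1)|^2\le6m$. Moreover, $d$ can be coupled with a standard Gaussian $G$ so that

$$P(|d-\phi(G)|>\zeta)\le2\delta.\tag{17}$$

**Its derivative.** Gronwall's inequality gives

$$|D\phi(g)|_{op}\le t_2^{-1/2}\exp\Big(\frac12\int_{t_1}^{t_2}|A_t(\theta_t(g))|_{op}\,dt\Big)\le t_1^{-1/2}\le e^{\Lambda/2}.\tag{18}$$

Let $t_0=\max\{t_1,1/(C_0\Lambda^2)\}$ and

$$J(g)=\int_{t_1}^{t_0}\mathbf 1\{|A_t(\theta_t(g))|_{op}\ge2\}\,\frac{dt}t.$$

The first inequality in (18) also gives $|D\phi(g)|_{op}\le t_0^{-1/2}e^{1+J(g)/2}$. By (15),

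$$EJ(G_1)\le\int_{\Lambda^2}^\infty e^{-u}\,\frac{du}u\le e^{-\Lambda^2}.$$

So $P(J(G)>1)\le2e^{-\Lambda^2}$ by (16). Using the last bound in (18) on this exceptional event, we obtain

$$\big[\,|D\phi(G)|_{op}\big]_\Lambda\le e^{3/2}\sqrt{C_0}\,\Lambda+e^{\Lambda/2}\big(2e^{-\Lambda^2}\big)^{1/\Lambda}=O(\Lambda).\tag{19}$$

**Smoothing.** Let $G'$ be an independent copy of $G$. Put $\omega=\zeta\Lambda^{-3/2}$ and

$$\psi(g)=E\,\phi(g\cos\omega+G'\sin\omega).$$

For any gauge, Jensen's inequality gives

$$\|v\|\le\sqrt{2\pi}\,|v|\,E\|G\|.\tag{20}$$

Gaussian concentration then gives $[\,\|G\|\,]_\Lambda\le C\sqrt\Lambda\,E\|G\|$. For a fixed matrix $B$, we also have $[\,\|BG\|\,]_\Lambda\le|B|_{op}[\,\|G\|\,]_\Lambda$. This is Jensen's inequality again, because $|B|_{op}G$ has the law of $BG$ plus an independent centered Gaussian.

Following the Maurey–Pisier argument [19], we integrate the derivative of $\phi$ along $G\cos t+G'\sin t$ for $0\le t\le\omega$. At each time the position and velocity are independent standard Gaussians. With (19), for either sign,

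$$\big[\,\|\pm(\phi(G)-\psi(G))\|\,\big]_\Lambda\le\omega\,\big[\,\|D\phi(G)G'\|\,\big]_\Lambda=O(\zeta\,E\|G\|).$$

By Markov's inequality, again for either sign,

$$P\big(\|\pm(\phi(G)-\psi(G))\|>C\zeta\,E\|G\|\big)\le e^{-\Lambda}\le\delta.\tag{21}$$

**The cells.** Passing from $\phi$ to $\psi$ multiplies the Hermite component of degree $j$ by $\cos^j\omega$. So the part of $\psi$ of degree above $q$ has Gaussian $L^2$ norm at most $\sqrt{6m}\cos^q\omega$. This is at most $e^{-\Lambda}$ for some $q=O(\Lambda/\omega^2)=O(\Lambda^4/\zeta^2)$.

The polynomial maps of degree at most $q$ form a space of dimension at most $m(m+1)^q$. Its $L^2$ ball of radius $\sqrt{6m}$ has an $e^{-\Lambda}$-net of size

$$\exp\big(O(\Lambda\,m(m+1)^q)\big)=\exp\exp\big(O(\Lambda^5/\zeta^2)\big).$$

Assign each law to a net point nearest to the low-degree part of its $\psi$. This defines the cells.

For two laws in one cell, the maps $\psi$ and $\psi'$ are within $4e^{-\Lambda}\le2\zeta\delta$ of each other in $L^2$. Hence

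$$P(|\psi(G)-\psi'(G)|>2\zeta)\le\delta.\tag{22}$$

Couple both $d$ and $d'$ to the same $G$ as in (17), and write

$$d-d'=(d-\phi)+(\phi-\psi)+(\psi-\psi')+(\psi'-\phi')+(\phi'-d'),$$

with all maps evaluated at $G$. By (17) and (20)–(22), all five terms have gauge $O(\zeta E\|G\|)$ outside an event of probability at most $7\delta$. $\square$
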